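# A Short Proof of the Avakov–Arutyunov–Izmailov Necessary Conditions for an Extremum

Claude

*Autonomous unpublished manuscript*

**Abstract**—A short proof is given of the first- and second-order necessary conditions of Avakov, Arutyunov, and Izmailov for problems in Banach spaces with an operator equality constraint and finitely many inequality constraints. The smoothness and closed-range assumptions are the original ones, and no constraint qualification is imposed. Both conditions are derived from one theorem of the alternative. The proof needs no description of tangent sets and does not distinguish regular from irregular directions.

## 1. INTRODUCTION

This paper concerns the problem

$$f(x)\to\min,\qquad F(x)=0,\qquad g(x)\le 0, \tag{1.1}$$

in which $f\colon X\to\mathbb R$, $F\colon X\to Y$, $g\colon X\to\mathbb R^m$, and $X$, $Y$ are real Banach spaces.

When $\operatorname{im}F'(x_*)$ is closed and the Mangasarian–Fromovitz constraint qualification fails at a feasible point $x_*$, the classical multiplier rule holds there for every objective function. Avakov [1, 2] obtained conditions that remain informative at such points by using the generalized Lagrangian

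$$L_2(x,h,\lambda_0,\lambda^1,\lambda^2,\mu^1,\mu^2)=\lambda_0f(x)+\langle\lambda^1,F(x)\rangle+\langle\mu^1,g(x)\rangle+\langle\lambda^2,F'(x)h\rangle+\langle\mu^2,g'(x)h\rangle, \tag{1.2}$$

which depends on a direction $h\in X$. For problem (1.1), first- and second-order conditions in terms of $L_2$ were established by Avakov, Arutyunov, and Izmailov [3, Theorems 3 and 4]. The same authors extended their approach, which rests on 2-regularity, to inclusions into closed convex sets [4]. Degenerate abstract constraints were also studied by Gfrerer [5], and Avakov [6] derived extremum conditions for abnormal problems from a generalized inverse function theorem. See [7] for a survey. The detailed comparison made here is with [3] only; the other settings of [4–6] are not considered.

The proof in [3] begins with six lemmas. It then describes the first- and second-order tangent sets by two separate constructions, each using Robinson's stability theorem and a perturbation theorem for covering mappings. Finally, each of the two multiplier theorems is split into three cases, according to whether and how a 2-regularity condition fails.

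We prove both multiplier theorems under their original assumptions (Theorems 1 and 2 below) by a single argument. The relations required of the multipliers say that a functional is nonnegative on a certain closed convex cone and does not vanish on a certain subspace. If no such functional exists, the cone contains the subspace. The sign constraints can then be removed, and an iteration with one surjective linear operator produces feasible points with smaller values of $f$. Besides differential calculus, we use only the open mapping theorem, separation of a point from a closed convex cone, and the closedness of finitely generated cones. The results of [3] on tangent sets are neither used nor reproved.

Several ingredients are borrowed. Lemma 1 is the classical closed image lemma [8, Section 2.1]. Solutions of maximal support are a familiar device in the theory of linear inequalities [9], and the iteration is that of Lyusternik and Graves (see [10]). The two-scale variations in Section 3 and the square-root scale in Section 4 are adapted from [3, (4.10), (4.12), (4.29)]. The contribution of this paper is the reduction of both theorems to the alternative in Lemma 2.

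As for notation, $\mathcal L(U,V)$ is the space of bounded linear operators from $U$ to $V$, $V^*$ is the dual of $V$, and $V_0^\perp$ is the annihilator of $V_0\subset V$. Products of spaces carry the maximum norm. Derivatives are taken in the Fréchet sense. As usual, a mapping is $k$ times differentiable at a point if its derivative of order $k-1$ exists near that point and is differentiable at it. All limits in $t$ are taken as $t\to0+$.

## 2. AUXILIARY RESULTS

**Lemma 1.** *Let $U,V_1,V_2$ be Banach spaces and let $A_j\in\mathcal L(U,V_j)$, $j=1,2$. If $\operatorname{im}A_1$ and $A_2(\ker A_1)$ are closed, then the operator $u\mapsto(A_1u,A_2u)$ has closed range.*

**Proof.** Let $(A_1u_k,A_2u_k)\to(v_1,v_2)$. Then $v_1=A_1u$ for some $u$. Subtracting $u$ from every $u_k$, we may assume that $v_1=0$. The open mapping theorem gives $u_k'\to0$ with $A_1u_k'=A_1u_k$. Hence $v_2=\lim A_2(u_k-u_k')\in A_2(\ker A_1)$, so $(0,v_2)$ lies in the range. ∎

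The assumption on $A_2(\ker A_1)$ is automatic when $\dim V_2<\infty$.

**Lemma 2.** *Let $U,V$ be Banach spaces, $V_0\subset V$ a closed subspace, $T\in\mathcal L(U\times\mathbb R^n,V)$, $P=U\times\mathbb R^n_+$, and $b\in V$. Assume that $T(U\times\{0\})$ is closed and that $Tp_0+b\in V_0$ for some $p_0\in P$. Then at least one of the following statements holds.*

(a) *There is $y\in V^*\setminus V_0^\perp$ such that $\langle y,b\rangle\ge0$ and $\langle y,Tp\rangle\ge0$ for all $p\in P$.*

(b) *There are a closed ball $N\subset U\times\mathbb R^n$ and $\delta>0$ such that the equation*

$$Tp+b+\rho(p)=0 \tag{2.1}$$

*has a solution $p\in P\cap N$ whenever $\rho\colon N\to V_0$ is bounded in norm by $\delta$ and is Lipschitz with constant $\delta$.*

**Proof.** Suppose that (a) fails. The convex cone $M=T(P)+\mathbb R_+b$ is closed, because it is the preimage of a finitely generated cone under the quotient map $V\to V/T(U\times\{0\})$. Every $y\in V^*$ that is nonnegative on $M$ vanishes on $V_0$. By the separation theorem,

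$$V_0\subset M. \tag{2.2}$$

In particular, $-(Tp_0+b)=Tp+\tau b$ for some $p\in P$ and $\tau\ge0$. So the convex set

$$S=\{p\in P\mid Tp+b=0\}$$

is nonempty: it contains $(p_0+p)/(1+\tau)$. For $p=(u,s)\in U\times\mathbb R^n$, write $\operatorname{supp}p=\{j\mid s_j\ne0\}$. Averaging finitely many elements of $S$, we obtain $\bar p\in S$ whose support contains the support of every element of $S$. Consider the closed subspace

$$W=\{q\in U\times\mathbb R^n\mid \operatorname{supp}q\subset\operatorname{supp}\bar p,\ \ Tq\in V_0\}.$$

We claim that $T(W)=V_0$. Given $v\in V_0$, use (2.2) to write $\pm v=Tp_\pm+\tau_\pm b$ with $p_\pm\in P$ and $\tau_\pm\ge0$. Then

$$\frac{\bar p+p_++p_-}{1+\tau_++\tau_-}\in S,$$

which forces $\operatorname{supp}p_+\subset\operatorname{supp}\bar p$. Thus $q=p_+-\tau_+\bar p$ satisfies $Tq=v$ and belongs to $W$, as claimed.

By the open mapping theorem, there is $c>0$ such that each $v\in V_0$ has a preimage in $W$ of norm at most $c\|v\|$. By the definition of $W$, there is $r>0$ such that $\bar p+q\in P$ for all $q\in W$ with $\|q\|\le r$. Let $N$ be the closed ball of radius $r$ about $\bar p$, and let $\delta=\min\{1,r\}/(2c)$.

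Given $\rho$ as in (b), put $q_0=0$ and $q_{k+1}=q_k+d_k$, where $d_k\in W$ satisfies

$$Td_k=-Tq_k-\rho(\bar p+q_k),\qquad \|d_k\|\le c\|Td_k\|.$$

Then $\|d_0\|\le r/2$ and $Tq_{k+1}=-\rho(\bar p+q_k)$. For $k\ge1$, it follows that

$$\|d_k\|\le c\|\rho(\bar p+q_{k-1})-\rho(\bar p+q_k)\|\le\tfrac12\|d_{k-1}\|.$$

Hence the iterates are well defined and converge to some $q\in W$ with $\|q\|\le r$. The point $\bar p+q\in P\cap N$ solves (2.1). ∎

## 3. MULTIPLIERS ASSOCIATED WITH A CURVE

From now on, $x_*$ is a feasible point of (1.1) at which $f$ is differentiable and $F$, $g$ are twice differentiable. Put

$$I(x_*)=\{i\mid g_i(x_*)=0\},\qquad I(x_*,h)=\{i\in I(x_*)\mid\langle g_i'(x_*),h\rangle=0\}.$$

As in [3], the cone $C_2(x_*)$ consists of the directions $h\in X$ such that

$$\langle f'(x_*),h\rangle\le0,\qquad F'(x_*)h=0,\qquad \langle g_i'(x_*),h\rangle\le0\quad\forall\,i\in I(x_*),$$

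and, for some $\bar x\in X$,

$$F'(x_*)\bar x+F''(x_*)[h,h]=0,\qquad \langle g_i'(x_*),\bar x\rangle+g_i''(x_*)[h,h]\le0\quad\forall\,i\in I(x_*,h).$$

The closedness assumption of [3] is that

$$\operatorname{im}F'(x_*)\quad\text{and}\quad \operatorname{im}F'(x_*)+F''(x_*)[h,\ker F'(x_*)]\quad\text{are closed in }Y. \tag{3.1}$$

**Definition 1.** A tuple $(\lambda_0,\lambda^1,\lambda^2,\mu^1,\mu^2)\in\mathbb R\times Y^*\times Y^*\times\mathbb R^m\times\mathbb R^m$ is a *multiplier at $x_*$ in the direction $h$* if $(\lambda_0,\lambda^2,\mu^2)\ne0$ and

$$\frac{\partial L_2}{\partial x}(x_*,h,\lambda_0,\lambda^1,\lambda^2,\mu^1,\mu^2)=0,\qquad (F'(x_*))^*\lambda^2+(g'(x_*))^*\mu^2=0, \tag{3.2}$$

$$\lambda_0\ge0,\qquad \mu^j\ge0,\qquad\langle\mu^j,g(x_*)\rangle=0,\qquad j=1,2. \tag{3.3}$$

In the rest of this section and in the proofs below, we fix $h\in C_2(x_*)$ and normalize $x_*=0$, $f(0)=0$. We write

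$$I=I(0,h),\qquad Z=Y\times\mathbb R^I,\qquad K=\{0\}\times\mathbb R^I_-,$$

$$\Phi=(F,(g_i)_{i\in I})\colon X\to Z,\qquad A=\Phi'(0),\qquad B=\Phi''(0)[h,\cdot\,],$$

and identify $\mathbb R^I$ with $\{0\}\times\mathbb R^I\subset Z$. Then

$$\Phi(0)=0,\qquad Ah=0,\qquad A\bar x+Bh\in K. \tag{3.4}$$

**Proposition 1.** *Let $0$ be a local solution to (1.1), let $h\in C_2(0)$, and let (3.1) hold. Take a curve $\gamma(t)=th+o(t)$, a positive function $\varepsilon=\varepsilon(t)\to0$, and a vector $b=(b^0,b^1,b^2)\in\mathbb R\times Z\times Z$ with $b^1\in K+\operatorname{im}A$. Assume that*

$$\Phi(\gamma(t))=k(t)+\varepsilon t\,b^1+\varepsilon t^2b^2+o(\varepsilon t^2),\qquad k(t)\in K, \tag{3.5}$$

*and that, uniformly for $u$ in bounded subsets of $X$,*

$$f(\gamma(t)+\varepsilon tu)\le\varepsilon t\bigl(\langle f'(0),u\rangle+b^0+o(1)\bigr). \tag{3.6}$$

*Then there is a multiplier at $0$ in the direction $h$ such that $\mu^1_i=\mu^2_i=0$ for $i\notin I$ and*

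$$\lambda_0b^0+\langle y^1,b^1\rangle+\langle y^2,b^2\rangle\ge0,\qquad\text{where } y^j=(\lambda^j,(\mu^j_i)_{i\in I})\in Z^*. \tag{3.7}$$

**Proof.** We apply Lemma 2 with

$$U=X\times X,\qquad V=\mathbb R\times Z\times Z,\qquad V_0=\mathbb R\times\{0\}\times Z,$$

$$Tp=\bigl(\langle f'(0),\xi\rangle+s^0,\ \ A\xi+s^1,\ \ Aw+B\xi+s^2\bigr).$$

Here $p=(\xi,w,s)$, where $(\xi,w)\in U$ and $s=(s^0,s^1,s^2)\in\mathbb R\times\mathbb R^I\times\mathbb R^I$. The cone $P$ is given by $s\ge0$.

By (3.1) and Lemma 1, the operator

$$(\xi,w)\mapsto\bigl(F'(0)\xi,\ F'(0)w+F''(0)[h,\xi]\bigr)$$

has closed range. The restriction of $T$ to $U\times\{0\}$ arises from it by adjoining finitely many scalar components, so its range is closed by Lemma 1 again. The inclusion $b^1\in K+\operatorname{im}A$ gives $p_0\in P$ with $Tp_0+b\in V_0$. Thus Lemma 2 applies.

Suppose that (a) holds with $y=(\lambda_0,y^1,y^2)$. The condition $y\notin V_0^\perp$ means that $(\lambda_0,y^2)\ne0$, and $\langle y,b\rangle\ge0$ is (3.7). Since $\langle y,Tp\rangle\ge0$ for all $\xi$, $w$ and all $s\ge0$, we have

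$$\lambda_0f'(0)+A^*y^1+B^*y^2=0,\qquad A^*y^2=0,$$

and $\lambda_0$ and the $\mathbb R^I$-components of $y^1,y^2$ are nonnegative. Extending these components by zeros to $\mu^1,\mu^2\in\mathbb R^m$, we obtain (3.2) and (3.3).

It remains to exclude (b). Set $x_t(p)=\gamma(t)+\varepsilon t(\xi+tw)$, and define $\rho_t(p)\in Z$ by

$$\Phi(x_t(p))=k(t)+\varepsilon t\,(A\xi+b^1)+\varepsilon t^2\bigl(Aw+B\xi+b^2+\rho_t(p)\bigr). \tag{3.8}$$

The mapping $\rho_t$ does not depend on $s$, and $\rho_t(0)\to0$ by (3.5). Uniformly for $p$ in bounded sets, we have $x_t(p)=th+o(t)$ and hence $\Phi'(x_t(p))=A+tB+o(t)$. Differentiating (3.8) gives

$$\frac{\partial\rho_t}{\partial\xi}(p)=\frac{\Phi'(x_t(p))-A}{t}-B\to0,\qquad \frac{\partial\rho_t}{\partial w}(p)=\Phi'(x_t(p))-A\to0,$$

with the same uniformity. By the mean value theorem, both the supremum of $\|\rho_t\|$ and the Lipschitz constant of $\rho_t$ on any fixed ball tend to zero.

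If (b) holds, it therefore applies to $\rho=(\delta,0,\rho_t)$ for all small $t>0$. It yields points $p_t=(\xi_t,w_t,s_t)$ in the fixed ball $N$ such that

$$\langle f'(0),\xi_t\rangle+b^0\le-\delta,\qquad A\xi_t+b^1\in K,\qquad Aw_t+B\xi_t+b^2+\rho_t(p_t)\in K.$$

Put $x(t)=x_t(p_t)=th+o(t)$. Since $K$ is a convex cone, (3.8) shows that $\Phi(x(t))\in K$. If $i\notin I$, then either $g_i(0)<0$, or $g_i(0)=0$ and $\langle g_i'(0),h\rangle<0$; in both cases $g_i(x(t))<0$ for small $t$. So $x(t)$ is feasible and tends to $0$. However, (3.6) with $u=\xi_t+tw_t$ gives

$$f(x(t))\le\varepsilon t(-\delta+o(1))<0=f(0)$$

for small $t$. This contradicts the local optimality of $0$. ∎

## 4. FIRST-ORDER NECESSARY CONDITIONS

The first-order conditions follow from Proposition 1 with $b=0$ and a slowly decreasing scale $\varepsilon$.

**Theorem 1** ([3, Theorem 3]). *Let $x_*$ be a local solution to (1.1) at which $f$ is differentiable and $F$, $g$ are twice differentiable. Then, for every $h\in C_2(x_*)$ satisfying (3.1), there exist $\lambda_0\in\mathbb R$, $\lambda^1,\lambda^2\in Y^*$, and $\mu^1,\mu^2\in\mathbb R^m$ such that $(\lambda_0,\lambda^2,\mu^2)\ne0$ and (3.2), (3.3) hold.*

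**Proof.** With $\bar x$ from (3.4), put

$$\gamma(t)=th+\tfrac12t^2\bar x,\qquad k(t)=\tfrac12t^2(A\bar x+Bh)\in K.$$

By Taylor's formula and the differentiability of $f$,

$$\omega(t)=t+\frac{\|\Phi(\gamma(t))-k(t)\|}{t^2}+\sup_{\|x\|\le(\|h\|+1)t}\frac{|f(x)-\langle f'(0),x\rangle|}{t}\to0.$$

Take $\varepsilon=\sqrt\omega$, so that $t\le\omega=o(\varepsilon)$. Then (3.5) holds with $b=0$. For $u$ in a bounded set and small $t$, we have $\|\gamma(t)+\varepsilon tu\|\le(\|h\|+1)t$. Since $\langle f'(0),h\rangle\le0$, it follows that

$$f(\gamma(t)+\varepsilon tu)\le\tfrac12t^2\langle f'(0),\bar x\rangle+\varepsilon t\langle f'(0),u\rangle+t\omega=\varepsilon t\bigl(\langle f'(0),u\rangle+o(1)\bigr).$$

This is (3.6), and Proposition 1 supplies the multiplier. ∎

## 5. SECOND-ORDER NECESSARY CONDITIONS

For the second-order conditions, the curve is a ray and $b$ consists of Taylor coefficients along it.

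**Theorem 2** ([3, Theorem 4]). *Let $x_*$ be a local solution to (1.1) at which $f$ is twice differentiable and $F$, $g$ are three times differentiable. Then, for every $h\in C_2(x_*)$ satisfying (3.1), there exist $\lambda_0\in\mathbb R$, $\lambda^1,\lambda^2\in Y^*$, and $\mu^1,\mu^2\in\mathbb R^m$ such that $(\lambda_0,\lambda^2,\mu^2)\ne0$, relations (3.2), (3.3) hold, and*

$$\frac{\partial^2L_2}{\partial x^2}\Bigl(x_*,h,\lambda_0,\lambda^1,\tfrac13\lambda^2,\mu^1,\tfrac13\mu^2\Bigr)[h,h]\ge0. \tag{5.1}$$

**Proof.** Take $\gamma(t)=th$, $\varepsilon=t$, $k(t)=0$, and

$$b=\bigl(\tfrac12f''(0)[h,h],\ \ \tfrac12\Phi''(0)[h,h],\ \ \tfrac16\Phi'''(0)[h,h,h]\bigr).$$

By (3.4), we have $b^1\in K+\operatorname{im}A$, and (3.5) is Taylor's formula for $\Phi(th)$. Uniformly for bounded $u$,

$$f(th+t^2u)=t\langle f'(0),h\rangle+t^2\bigl(\langle f'(0),u\rangle+b^0+o(1)\bigr),$$

which implies (3.6) because $\langle f'(0),h\rangle\le0$. Proposition 1 gives a multiplier satisfying (3.7). Doubling that inequality, we get

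$$\lambda_0f''(0)[h,h]+\langle y^1,\Phi''(0)[h,h]\rangle+\tfrac13\langle y^2,\Phi'''(0)[h,h,h]\rangle\ge0. \tag{5.2}$$

Since $\mu^1_i=\mu^2_i=0$ for $i\notin I$, this is (5.1). ∎

**Remark 1.** The third derivatives were used only to expand $\Phi$ along the ray. It is enough to assume that $F$ and $g$ are twice differentiable at $0$ and that $\Phi(th)=\frac12t^2Bh+\frac16t^3d+o(t^3)$ for some $d\in Z$. With the other assumptions of Theorem 2 unchanged, the same proof gives a multiplier satisfying (5.2) with $d$ in place of $\Phi'''(0)[h,h,h]$.
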